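\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\Sph}{\mathbb S}
\newcommand{\gW}{\mathscr W}
\newcommand{\gY}{\mathfrak Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\ot}{\mathsf t}
\newcommand{\ok}{\mathsf k}
\newcommand{\og}{\mathsf g}
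\newcommand{\os}{\mathsf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bk}{\mathbf k}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}

\title[The number of squares in Fej\'er--Riesz factorization]
{Lower bounds for the number of squares in noncommutative
Fej\'er--Riesz factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noncommutative Fej\'er--Riesz theorem of Klep, Levenson and
McCullough writes a strictly positive trigonometric polynomial on
$\gW\times\gY$, where $\gY$ is any finitely generated group, as a
finite sum of hermitian squares. We show that the number of squares
cannot in general be bounded in terms of the group and the degree.
Let $\gY_h$ be the right-angled Artin group of a cycle of length
$h\ge5$. For each $0<\alpha<1/4$ we exhibit a positive semidefinite
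$A\in\RR[\gY_h]$, supported in a finite set independent of $\alpha$,
such that the least number of hermitian squares in $\CC[\gY_h]$,
\emph{of any degree}, with sum $A+\ep$ has exact order $\ep^{-\alpha}$
as $\ep\to0$. The same rates occur on a right-angled Coxeter group
with ten generators, and the lower bound holds on a word hyperbolic
group. The case $h=4$, which corresponds to bipartite Bell
inequalities, is not settled.

The lower bound has two ingredients: (a) a Borsuk--Ulam estimate for
the number of squares in terms of representations that preserve an
indefinite form; and (b) high-dimensional spheres of such
representations, with twelve negative squares, on which $A$ takes a
negative value.
\end{abstract}

\maketitle

\section{Introduction}

By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial
on the circle is a single hermitian square, and the factor has the
least possible degree. Both features persist for matrix and operator
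coefficients \cite{Ro68}. In several variables they become separate
problems. Degree bounds fail already on the two-torus \cite{Sc05}.
The number of squares behaves better, at least when denominators are
allowed: by Pfister's theorem \cite{Pf67}, $2^n$ squares of rational
functions suffice for every nonnegative polynomial in $n$ real
variables.

For freely noncommuting variables, positive polynomials are sums of
hermitian squares with optimal degree \cite{Mc01,He02}, so the number
of squares is bounded in terms of the degree. On an arbitrary group,
strictly positive elements of the group algebra are sums of hermitian
squares \cite{HM04}. Such certificates underlie the semidefinite
hierarchies used in quantum information \cite{NPA08}. Klep, Levenson
and McCullough \cite{KLM} combined these two situations. On a product
$\gW\times\gY$, where $\gW$ is a free semigroup or a free product of
copies of $\ZZ_2$ and $\gY$ is a finitely generated group, they factor
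every strictly positive matrix-valued polynomial as $B^*B$ with
optimal degree in $\gW$. Two parameters of $B$ are left without an
estimate. One is its degree in $\gY$, which cannot be bounded, as the
two-torus shows. The other is its number of rows, that is, the number
of squares.

In this paper we show that the second parameter cannot be bounded
either, even if all control of the degree is given up. The example is
a single scalar polynomial $A$ in five unitaries, each commuting with
its two neighbors around a pentagon, and we determine the number of
squares needed for $A+\ep$ up to a constant factor. We first fix some
notation.

\subsection{Notation}
Let $G$ be a group, with identity $1$. Elements of $\CC[G]$ are called
\emph{polynomials}. The involution is
$(\sum b_\gamma\gamma)^*=\sum\overline{b_\gamma}\gamma^{-1}$, and we
write $|b|^2=b^*b$. A polynomial $A$ is \emph{positive semidefinite}
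(\emph{psd}), written $A\succeq0$, if $\pi(A)$ is positive
semidefinite for every unitary representation $\pi$ of $G$. The
\emph{length} of $A$ is
\[
 \len(A)=\len_G(A)=\min\Big\{r:\ A=\sum_{j=1}^r|b_j|^2
   \text{ for some } b_1,\dots,b_r\in\CC[G]\Big\},
\]
with $\min\varnothing=\infty$. There is no restriction on the supports
of the $b_j$.

The \emph{right-angled Artin group} of a finite graph has one
generator for each vertex, and its defining relations say that
adjacent generators commute. For the cycle of length $h$ this is
\[
 \gY_h=\langle y_1,\dots,y_h\mid y_1y_2=y_2y_1,\ \dots,\
   y_{h-1}y_h=y_hy_{h-1},\ y_hy_1=y_1y_h\rangle .
\]

We also recall the setting of \cite{KLM}. Let $\gW$ be a finitely
generated free semigroup (with identity) or a free product of finitely
many copies of $\ZZ_2$. Let $\widehat\gW$ be the corresponding free
group in the first case and $\gW$ itself in the second, and let
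$\gW_{\le w}$ be the set of words up to $w$ in the shortlex order. Fix
a finite symmetric generating set of a group $\gY$. A matrix over
$\CC[\widehat\gW\times\gY]$ is \emph{analytic of bidegree at most
$(w,M)$} if it is supported in $E=\gW_{\le w}\times\gY_{\le M}$, where
$\gY_{\le M}$ is the ball of radius $M$. It is a \emph{trigonometric
polynomial of bidegree at most $(w,M)$} if it is supported in
$E^{-1}E$. By \cite[Theorem~1.1]{KLM}, if a $K\times K$ trigonometric
polynomial $A$ of bidegree at most $(w,M)$ is positive definite in
every unitary representation, then, for some $K'$ and $M'$,
\begin{equation}\label{e:KLM}
 A=B^*B,\quad B\text{ analytic, of size }K'\times K
 \text{ and bidegree at most }(w,M').
\end{equation}

\subsection{Main results}

\begin{theorem}[Growth of the number of squares]\label{t:main}
Let $h\ge5$. There is a finite set $\Omega\subset\gY_h$ with the
following property. For every $0<\alpha<\frac14$ there is a psd
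polynomial $A\in\RR[\gY_h]$, supported in $\Omega$, such that
\begin{equation}\label{e:main}
 \tfrac1{500}\,\ep^{-\alpha}\ \le\ \len(A+\ep)\ \le\
 700\,h^2\,\ep^{-\alpha}\qquad(0<\ep\le1).
\end{equation}
\end{theorem}

The polynomial is defined in \eqref{e:A}, and one instance is written
out in Example~\ref{ex:explicit}. Theorem~\ref{t:main} is proved in
Section~\ref{s:proofs}, along with the following consequence for
\eqref{e:KLM}.

\begin{corollary}\label{c:KLM}
Let $\gY$ be the right-angled Artin group of a finite graph with an
induced cycle of length at least five, and let $\gW$ be as above.
There is an $M$ such that, for each $0<\alpha<\frac14$, the following
holds with some $c>0$. For every $0<\ep\le\frac12$ and $w\in\gW$ there
is a scalar trigonometric polynomial $A_\ep\succeq\ep$ of bidegree at
most $(w,M)$, with constant coefficient $1$, such that
\[
 K'\ge c\,\ep^{-\alpha}
\]
whenever $A_\ep=B^*B$ for a $K'\times1$ matrix $B$ over
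$\CC[\widehat\gW\times\gY]$.
\end{corollary}

\begin{remark}
With this normalization, \cite[Remark~1.4]{KLM} bounds $M'$, and hence
$K'$, in terms of the groups, $K$, the bidegree and $\ep$. By
Corollary~\ref{c:KLM}, the dependence of $K'$ on $\ep$ cannot be
removed and is in general at least polynomial. This remains so if $B$
is not required to be analytic or to have bounded degree in $\gW$. The
same applies to the unspecified ampliation in the later theorem of
Jindal, Klep, Levenson and McCullough \cite[Theorem~1.4]{JKLM}. When
$\gY$ is finite or equal to $\ZZ$, there is a bound independent of
$\ep$; see Example~\ref{ex:bounded} and \cite[Corollary~1.7]{JKLM}.
\end{remark}

\begin{remark}
The closest earlier lower bounds are those of D'Angelo and Lebl
\cite{DL12} for hermitian polynomials and of Harrison \cite{Ha11} for
the free $*$-algebra; see also \cite{CDLR82} for commutative
polynomial rings. The first two allow a multiplier, which we do not.
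In all three the number of squares grows because the degree of the
polynomial grows. In Theorem~\ref{t:main} only the constant term
varies. We know of no earlier example of a group algebra in which the
length is unbounded on the strictly positive polynomials with a given
finite support.

The polynomial $A$ of Theorem~\ref{t:main} is psd and is not a sum of
squares. Polynomials with these two properties are known on products
of free groups and for Bell inequalities \cite{MSZ,FKM}, and they
force the \emph{degree} of a certificate for $A+\ep$ to tend to
infinity. Unbounded degree does not imply unbounded length, as
Example~\ref{ex:bounded} shows.
\end{remark}

\begin{remark}
The length of a polynomial is the least rank of a positive
semidefinite Gram matrix for it, indexed by any finite subset of the
group. Thus, at every level of the sum of squares hierarchy, a Gram
matrix of rank $r$ can certify $A\succeq-\ep$ only if
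$\ep\ge(500r)^{-1/\alpha}$. In particular, the hierarchy does not
converge on $\gY_h$ if the rank is held fixed.
\end{remark}

\begin{remark}
The group $\gY_4=\FF_2\times\FF_2$ has finite index in the group
$\ZZ_2^{*3}\times\ZZ_2^{*3}$ of a bipartite Bell scenario. Our
construction needs $h\ge5$. We do not know whether the length is
bounded on strictly positive polynomials of fixed degree on $\gY_4$,
or whether exponents $\alpha\ge\frac14$ occur for $h\ge5$.
\end{remark}

\subsection{The method and a guide to the paper}
Section~\ref{s:BU} gives a lower bound for the length that does not
refer to degrees. A hermitian square can be negative in a
representation that preserves an indefinite form, but a short sum of
squares cannot be negative on a whole high-dimensional sphere of such
representations with antipodal symmetry. The use of the Borsuk--Ulam
theorem to count squares is due to Dai, Lam and Peng \cite{DLP80}, who
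applied it to the level of a commutative ring.
Proposition~\ref{p:BU} is a noncommutative form of their idea.

In Section~\ref{s:poly} we define $A$ and prove the upper bound. The
certificate compares $g^n$ with $t^n$, for two group elements $g$ and
$t$, in $n$ steps, and it uses a bounded number of squares at each
step. The lower bound shows that these steps cannot be merged.
Section~\ref{s:leak} constructs a sphere of low rank perturbations of
the cyclic shift, each of which changes its $n$th power by a definite
amount. Section~\ref{s:indef} realizes these perturbations in
indefinite representations of $\gY_h$. The main results are deduced in
Section~\ref{s:proofs}, and Section~\ref{s:examples} contains further
examples.

\section{From antipodal families to many squares}\label{s:BU}

This section contains the general facts about length that we need.
Inner products are linear in the first variable, and $\Sph_d$ denotes
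the unit sphere of $\CC^d$.

An \emph{indefinite space} is a finite-dimensional Hilbert space $\cK$
with a distinguished orthogonal projection $\Pi$ and the form
\[
 [\xi,\eta]=\langle J\xi,\eta\rangle,\qquad J=I-2\Pi .
\]
The rank of $\Pi$ is its \emph{negative index}. We abbreviate
$[\xi,\xi]$ to $[\xi]$. An operator is \emph{$J$-unitary} if it
preserves $[\cdot,\cdot]$. If $\pi$ is a representation of a group $G$
by $J$-unitaries, then
\begin{equation}\label{e:square}
 [\pi(|b|^2)\psi,\psi]=[\pi(b)\psi]
 \qquad(b\in\CC[G],\ \psi\in\cK).
\end{equation}

\begin{proposition}\label{p:BU}
Let $\cK$ be an indefinite space of negative index $\kappa\ge1$. Let
$\Sigma$ be an operator on $\cK$ and $\psi\in\cK$ a vector with
\[
 \Sigma^2=I,\qquad \Pi\Sigma=-\Pi,\qquad \Sigma\psi=\psi .
\]
Let $\pi_\zeta$, for $\zeta\in\Sph_d$, be $J$-unitary representations
of $G$ on $\cK$ such that, for each $\gamma\in G$, the operator
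$\pi_\zeta(\gamma)$ is continuous in $\zeta$ and
$\pi_{-\zeta}(\gamma)=\Sigma\pi_\zeta(\gamma)\Sigma$. If
$A=A^*\in\CC[G]$ satisfies $[\pi_\zeta(A)\psi,\psi]<0$ for all
$\zeta$, then $\len(A)\ge d/\kappa$.
\end{proposition}

\begin{proof}
Suppose $A=\sum_{j=1}^r|b_j|^2$ and $r\kappa<d$. The map
\[
 \Sph_d\to(\Pi\cK)^r\cong\RR^{2r\kappa},\qquad
 \zeta\mapsto\big(\Pi\pi_\zeta(b_j)\psi\big)_{j=1}^r
\]
is continuous. It is odd, because
$\Pi\Sigma\pi_\zeta(b_j)\Sigma\psi=-\Pi\pi_\zeta(b_j)\psi$. The
Borsuk--Ulam theorem \cite{Ma03} says that a continuous odd map from
the $m$-dimensional sphere to $\RR^{m'}$, where $m'\le m$, has a zero.
At a zero $\zeta$ of our map, \eqref{e:square} gives
$[\pi_\zeta(A)\psi,\psi]=\sum_j\|\pi_\zeta(b_j)\psi\|^2\ge0$, a
contradiction.
\end{proof}

\begin{lemma}\label{l:change}
Let $G$ and $H$ be groups.
\begin{enumerate}
\item[(i)] If $\varphi:H\to G$ is a homomorphism and $A\in\CC[H]$,
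then $\len_G(\varphi(A))\le\len_H(A)$. If $A$ is psd, so is
$\varphi(A)$.
\item[(ii)] If $H$ is a subgroup of finite index $m$ in $G$ and
$A\in\CC[H]$, then $\len_H(A)\le m\len_G(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is immediate. For (ii), write $b\in\CC[G]$ as
$\sum_{i=1}^m\gamma_ib_i$, where the $\gamma_i$ represent the left
cosets of $H$ and $b_i\in\CC[H]$. The part of $|b|^2$ supported in $H$
is $\sum_i|b_i|^2$.
\end{proof}

\section{The polynomial and its certificates}\label{s:poly}

Here we define $A$ and prove the upper bound. From now on fix $h\ge5$
and $0<\alpha<\frac14$, and set
\[
 L=h-4,\qquad \rho=2^{-1/(2\alpha)}\in(0,\tfrac14),\qquad
 \lambda=\frac{13L}{1-4\rho}.
\]
Let $y'=y_4^{-1}y_2y_4$, and name five elements of $\gY_h$:
\begin{equation}\label{e:five}
 t=y_3,\qquad k=y_{h-1}^2,\qquad g=y_2y_h,\qquad s=y'y_h^{-1},\qquad
 u=y_1 .
\end{equation}
Then $u$ commutes with $g$, and $t$ commutes with $y_2$, $y_4$ and
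$y'$. Since $k$ commutes with $y_h$,
\[
 k_1:=gkg^{-1}=y_2ky_2^{-1},\qquad k_2:=sks^{-1}=y'ky'^{-1}.
\]
Consecutive terms commute in each of the three sequences
\begin{equation}\label{e:chains}
\begin{array}{llll}
 t,&y_4^2,&\dots,&y_{h-1}^2=k;\\[2pt]
 t,&y_2y_4^2y_2^{-1},&\dots,&y_2y_{h-1}^2y_2^{-1}=k_1;\\[2pt]
 t^2,&y'y_4^2y'^{-1},&\dots,&y'y_{h-1}^2y'^{-1}=k_2 .
\end{array}
\end{equation}
Call a pair $(a,b)$ of consecutive terms a \emph{link}. Each sequence
has $L$ links. Let $\cF$ be the list of the $3L$ differences $a-b$,
where $(a,b)$ is a link, together with
\[
 g-t,\qquad s-1,\qquad u-1 .
\]
Thus $\cF$ has $3L+3\le6L$ entries. Finally, put
\begin{equation}\label{e:A}
 q=t^{-1}(1-\rho s),\qquad \Delta=\sum_{f\in\cF}|fq|^2,\qquad
 A=2\lambda^2\Delta-|1-u|^2 .
\end{equation}
The polynomial $A$ is real and self-adjoint. Since $\alpha$ enters
only through the scalars $\rho$ and $\lambda$, the support of $A$ lies
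in a finite set $\Omega$ that depends only on $h$.

\begin{remark}
The following picture motivates the definition. Suppose
$\Delta\psi=0$ in a unitary representation, and let $\xi=q\psi$. The
equations $f\xi=0$ force $g$ to send $t^j\xi$ to $t^{j+1}\xi$, and $s$
to send $t^j\xi$ to $t^{2j}\xi$. Hence $\psi=(1-\rho s)^{-1}t\xi$ is
the lacunary series $\sum_i\rho^ig^{2^i}\xi$. As $u$ fixes $\xi$ and
commutes with $g$, it fixes $\psi$.

Polynomials that subtract a positive term from a sum of squared
relations, together with telescoping estimates for them, appear in
\cite{MSZ}. Conjugating $t$ to one of its powers, in order to describe
large dimensions by a fixed number of relations, is a device used in
\cite{Fu22}.
\end{remark}

To keep count of squares we use the following notion. Let
$\gamma\in\gY_h$ and let $c$ be a nonzero real number. For $f\in\cF$,
call $c\gamma fq$ an \emph{atom of weight $|c|$}. For a link $(a,b)$
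and $j\ge1$, call $c\gamma(a^j-b^j)q$ an \emph{atom of weight $j|c|$}.

\begin{lemma}\label{l:atoms}
If $v$ is a sum of $m\ge1$ atoms of total weight at most $\lambda$,
then $\len(\lambda^2\Delta-|v|^2)\le13Lm$.
\end{lemma}

\begin{proof}
First let $v$ be a single atom of weight $\beta$. We claim that
$\len(\beta^2\Delta-|v|^2)\le6L$. This is clear for the first kind of
atom. For the second kind, let $D_j(x)=1+x+\dots+x^{j-1}$. The
classical Fej\'er--Riesz theorem gives a polynomial $E_j$ with
$j^2-|D_j|^2=|E_j|^2$ on the unit circle. Since $a$ and $b$ commute,
$a^j-b^j=b^{j-1}D_j(ab^{-1})(a-b)$, and so
\[
 j^2|(a-b)q|^2-|(a^j-b^j)q|^2=|E_j(ab^{-1})(a-b)q|^2 .
\]
Adding the other terms of $j^2\Delta$ proves the claim.

Next, for $\beta_1,\beta_2>0$ and $\beta=\beta_1+\beta_2$,
\[
 \beta^2\Delta-|v_1+v_2|^2
 =\sum_{i=1}^2\frac{\beta}{\beta_i}\big(\beta_i^2\Delta-|v_i|^2\big)
  +\frac{|\beta_2v_1-\beta_1v_2|^2}{\beta_1\beta_2}.
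\]
By induction, $\len(\beta^2\Delta-|v|^2)\le7Lm$ when $v$ is a sum of
$m$ atoms of total weight $\beta$. Adding $(\lambda^2-\beta^2)\Delta$
costs at most $6L$ more squares.
\end{proof}

\begin{proposition}\label{p:upper}
If $N\ge1$ and $\ep\ge8\rho^{2N}$, then
$\len(A+\ep)\le200L^2\,2^N$. In particular, $A$ is psd.
\end{proposition}

\begin{proof}
Using $gk^j=k_1^jg$, $sk^j=k_2^js$ and $ug=gu$, we have the identities
\begin{align*}
 gt^j-t^{j+1}
  &=g(t^j-k^j)+k_1^j(g-t)+k_1^j(t-k_1)+(k_1^{j+1}-t^{j+1}),\\
 st^j-t^{2j}&=s(t^j-k^j)+k_2^j(s-1)+(k_2^j-t^{2j}),\\
 g^j-t^j&=\textstyle\sum_{l=0}^{j-1}g^{j-1-l}(gt^l-t^{l+1}),\\
 (1-u)t^j&=(1-u)(t^j-g^j)+g^j(1-u),\\
 s^it-t^{2^i}
  &=\textstyle\sum_{l=0}^{i-1}s^{i-1-l}(st^{2^l}-t^{2^{l+1}}),\\
 (1-u)s^it&=(1-u)(s^it-t^{2^i})+(1-u)t^{2^i}.
\end{align*}
For each polynomial $v$ in the table below, $vq$ is a sum of atoms
whose number and total weight are at most the stated values. The first
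row follows by telescoping along the sequences \eqref{e:chains}. The
other six rows follow, in order, from the six identities.
\[
\begin{array}{l|c|c}
 v&\text{number}&\text{total weight}\\ \hline
 k^j-t^j,\quad k_1^j-t^j,\quad k_2^j-t^{2j}\quad(j\ge0)&L&Lj\\
 gt^j-t^{j+1}\quad(j\ge0)&4L&3L(j+1)\\
 st^j-t^{2j}\quad(j\ge1)&3L&3Lj\\
 g^j-t^j\quad(j\ge1)&4Lj&3Lj^2\\
 (1-u)t^j\quad(j\ge1)&9Lj&7Lj^2\\
 s^it-t^{2^i}\quad(i\ge0)&3Li&3L\,2^i\\
 (1-u)s^it\quad(i\ge0)&15L\,2^i&13L\,4^i
\end{array}
\]

Since $tq=1-\rho s$, we have $1-u=v_N+v_N'$, where
\[
 v_N=\sum_{i=0}^{N-1}\rho^i(1-u)s^itq,\qquad v_N'=\rho^N(1-u)s^N .
\]
By the last row of the table, $v_N$ is a sum of at most $15L\,2^N$
atoms, of total weight at most $13L\sum_{i\ge0}(4\rho)^i=\lambda$.
Also $4\rho^{2N}-|v_N'|^2=|\rho^N(1+u)s^N|^2$. The parallelogram law
now gives
\[
 A+\ep=2\big(\lambda^2\Delta-|v_N|^2\big)+2|\rho^N(1+u)s^N|^2
   +|v_N-v_N'|^2+(\ep-8\rho^{2N}).
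\]
By Lemma~\ref{l:atoms}, the right side is a sum of at most
$195L^2\,2^N+3$ squares. As $N$ is arbitrary, $A+\ep$ is psd for every
$\ep>0$, and so $A$ is psd.
\end{proof}

\section{A rank one leak in the cyclic shift}\label{s:leak}

This section supplies the Hilbert space estimate behind the lower
bound. We move a basis vector along by the shift, and at each step we
remove its component in the direction of a unit vector $z$. For all
$z$ in a large antipodal family, a fixed amount of mass is removed.

In this section and the next, fix $N\ge4$ and put
\[
 n=2^{N-2},\qquad d=n/4,\qquad p=4n-1=2^N-1 .
\]
Let $\cV$ be a Hilbert space with orthonormal basis $\delta_i$,
$i\in\ZZ/p\ZZ$, and let $T\delta_i=\delta_{i+1}$.

We need $z$ to be spread out in frequency. Antipodal maps into the
faces of a cube, such as the one used below, are familiar from the
theory of widths \cite{Pi85}.

\begin{lemma}\label{l:flat}
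There is a continuous odd map $\zeta\mapsto z=z(\zeta)$ from $\Sph_d$
to the unit sphere of $\cV$ such that, for every $\zeta$,
\begin{enumerate}
\item[(i)] $z$ lies in the span of the $\delta_i$ with $2n<i<3n$;
\item[(ii)] $z=Q\delta_0$ for an operator $Q$ that commutes with $T$
and has $\|Q\|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=2d=n/2$, and let $x_1,\dots,x_m$ be the $m$th roots of unity.
The polynomial $P_\zeta(x)=\sum_{l=1}^d\zeta_lx^{l-1}$ has fewer than
$d$ zeros. Hence the $d$th largest of the numbers $|P_\zeta(x_j)|$ is
a positive continuous function of $\zeta\in\Sph_d$. Let $\sigma>0$ be
its minimum, and set
\[
 c_j=\frac{P_\zeta(x_j)}{\max\{\sigma,|P_\zeta(x_j)|\}}
 \qquad(1\le j\le m).
\]
Each $c_j$ is continuous and odd in $\zeta$. All have modulus at most
one, and at least $d$ of them have modulus one.

The Fej\'er kernel $\Phi(x)=|m^{-1}\sum_{l=0}^{m-1}x^l|^2$ on the unit
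circle is nonnegative, has degree $m-1$, and has constant coefficient
$1/m$. Thus $\sum_j\Phi(x/x_j)=1$. It equals $1$ at $x=1$ and vanishes
at the other $m$th roots of unity. Therefore
\[
 Z(x)=\sum_{j=1}^mc_j\Phi(x/x_j)=\sum_{|l|<m}Z_lx^l
\]
satisfies $|Z|\le1$ on the circle and $Z(x_j)=c_j$. By Parseval's
identity on $\ZZ/m\ZZ$,
\[
 \frac12\le\frac1m\sum_j|c_j|^2
 =|Z_0|^2+\sum_{l=1}^{m-1}|Z_l+Z_{l-m}|^2\le2\sum_l|Z_l|^2 .
\]
Take $Q=(\sum_l|Z_l|^2)^{-1/2}\,T^{2n+m}Z(T)$ and $z=Q\delta_0$.
\end{proof}

\begin{lemma}\label{l:leak}
Let $z$ be as in Lemma~\ref{l:flat}. Define $v_j\in\cV$ and
$a_j\in\CC$ by
\[
 v_0=\delta_{2n},\qquad a_j=\langle v_j,z\rangle,\qquad
 v_{j+1}=T(v_j-a_jz).
\]
Then $\sum_{j=0}^{n-1}|a_j|^2\ge\frac1{16}$.
\end{lemma}

\begin{proof}
Write $z_i=\langle z,\delta_i\rangle$ and
$r_l=\langle T^lz,z\rangle=\langle\delta_l,Q^*z\rangle$. Then $r_0=1$
and $\sum_{l=0}^{n-1}|r_l|^2\le\|Q^*z\|^2\le4$. Consequently the
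vector
\[
 \tilde z=\sum_{l=0}^{n-1}r_lT^{-l}z=Q\sum_{l=0}^{n-1}r_l\delta_{-l}
\]
has norm at most $4$. The recursion gives
$v_j=\delta_{2n+j}-\sum_{i<j}a_iT^{j-i}z$. Taking the inner product
with $z$, we get
\[
 \overline{z_{2n+j}}=\sum_{i=0}^ja_ir_{j-i}\qquad(0\le j<n).
\]
Multiply by $z_{2n+j}$ and sum over $j$. By
Lemma~\ref{l:flat}(i), the left side sums to $1$, and $z_i=0$ for
$3n\le i\le4n-2$. Hence
\[
 1=\sum_{i=0}^{n-1}a_i\sum_{l=0}^{n-1}r_lz_{2n+i+l}
  =\sum_{i=0}^{n-1}a_i\langle\tilde z,\delta_{2n+i}\rangle
  \le4\Big(\sum_{i=0}^{n-1}|a_i|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Leaks arise from indefinite representations}\label{s:indef}

We now construct the family to which Proposition~\ref{p:BU} will be
applied. In a Hilbert space, if the compression of a unitary to a
subspace is again unitary, then the subspace is invariant. In an
indefinite space the operator can leave the subspace along a vector
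$\nu$ with $[\nu]=0$. This is how $g$ will come to differ from $t$
while every term of $\Delta$ stays small.

\subsection{From five operators to a representation}
The first lemma reduces the relations of $\gY_h$ to four relations
among the elements \eqref{e:five}. Its $2\times2$ block structure
comes from the standard index two subgroup of a right-angled Artin
group, obtained by doubling the graph along the star of a vertex
\cite{BKS08}.

\begin{lemma}\label{l:six}
Let $\bt,\bk,\bg,\bs,\bu$ be $J$-unitaries on an indefinite space
$\cK$. Suppose that $\bt$ commutes with $\bk$, $\bg\bk\bg^{-1}$ and
$\bs\bk\bs^{-1}$, and that $\bu$ commutes with $\bg$. Then
\eqref{e:pi} below defines a $J$-unitary representation $\pi$ of
$\gY_h$ on $\cK^6$. If $\psi$ lies in the first summand $\cK$ and
$\xi=\bt^{-1}(I-\rho\bs)\psi$, then
\begin{equation}\label{e:value}
\begin{split}
 [\pi(A)\psi,\psi]=2\lambda^2\Big(&[(\bk-\bt)\xi]
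  +[(\bg\bk\bg^{-1}-\bt)\xi]+[(\bs\bk\bs^{-1}-\bt^2)\xi]\\
  &+[(\bs-I)\xi]+[(\bg-\bt)\xi]+[(\bu-I)\xi]\Big)-[(I-\bu)\psi].
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
On $\cK^3$ consider the $J$-unitaries
\[
 X=\begin{pmatrix}0&\bg&0\\ \bg^{-1}&0&0\\0&0&I\end{pmatrix},\quad
 X'=\begin{pmatrix}0&0&\bs\\0&I&0\\ \bs^{-1}&0&0\end{pmatrix},\quad
 P=\begin{pmatrix}0&0&I\\I&0&0\\0&I&0\end{pmatrix},
\]
and
\[
 D=\diag(\bt,\ \bg^{-1}\bt\bg,\ \bs^{-1}\bt\bs),\quad
 \bk^{(3)}=\diag(\bk,\bk,\bk),\quad \bu^{(3)}=\diag(\bu,\bu,\bu).
\]
Direct multiplication shows that $D$ commutes with $X$ and $X'$, and
that $P$ commutes with $\bk^{(3)}$ and $\bu^{(3)}$. The hypotheses say
that $\bk^{(3)}$ commutes with $D$ and that $\bu^{(3)}$ commutes with
$X$. Hence the assignment
\begin{equation}\label{e:pi}
\begin{gathered}
 \pi(y_1)=\bu^{(3)}\oplus I,\qquad \pi(y_2)=X\oplus X',\qquad
 \pi(y_3)=D\oplus D,\\
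 \pi(y_4)=\dots=\pi(y_{h-1})
  =\begin{pmatrix}0&\bk^{(3)}\\I&0\end{pmatrix},\qquad
 \pi(y_h)=P\oplus P
\end{gathered}
\end{equation}
on $\cK^3\oplus\cK^3$ respects the relations of $\gY_h$.

On the first copy of $\cK^3$ the element $y'$ acts as $X'$, so
$t,k,g,s,u$ act there as $D$, $\bk^{(3)}$, $XP$, $X'P^{-1}$,
$\bu^{(3)}$. These five operators map the first summand $\cK$ onto
itself and restrict to $\bt,\bk,\bg,\bs,\bu$. In each sequence of
\eqref{e:chains}, all terms after the first have the same image under
$\pi$. Thus only the first link of each sequence contributes to
$\pi(\Delta)$, and \eqref{e:value} follows from \eqref{e:A} and
\eqref{e:square}.
\end{proof}

\subsection{The operators}
Let $\iota:\cV\to\cV'$ be a unitary onto a second copy of $\cV$. Let
$\cO$ have orthonormal basis $\omega_i$, $i\in\ZZ/p\ZZ$, and let
$e_+,e_-$ be two further unit vectors. Make
\[
 \cH=\cV\oplus\cV'\oplus\cO\oplus\CC e_+\oplus\CC e_-
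\]
an indefinite space of negative index one by letting $\Pi$ be the
projection onto $\CC e_-$. The vector $\nu=e_++e_-$ satisfies
$[\nu]=0$ and is $J$-orthogonal to $\cV\oplus\cV'\oplus\cO$. Let
$\Sigma$ be $I$ on $\cV\oplus\cV'$ and $-I$ on the other summands. Let
$U$ be the unitary that equals $T$ on $\cV$, sends $\omega_i$ to
$\omega_{i+1}$, and fixes $e_+$, $e_-$ and every vector of $\cV'$.

Let $z=z(\zeta)$ be as in Lemma~\ref{l:flat}. For $0<\tau<\infty$ put
\[
 z^\tau=\frac{\tau z-e_+}{\sqrt{1+\tau^2}},
\]
and put $z^\infty=z$. Let $F_\tau$ be the reflection that exchanges
the orthogonal unit vectors $z^\tau$ and $\omega_0$,
\[
 F_\tau\xi=\xi-\langle\xi,z^\tau-\omega_0\rangle(z^\tau-\omega_0),
\]
and set $\og_\tau=UF_\tau$. This operator is unitary and fixes $e_-$,
so it is also $J$-unitary. It fixes every vector of $\cV'$, and
\begin{equation}\label{e:shift}
 \og_\tau\delta_i=\delta_{i+1}\qquad(0\le i\le2n).
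\end{equation}

\begin{lemma}\label{l:tau}
There is a finite $\tau$ such that
$\|\og_\tau^n\delta_{2n}-\delta_{3n}\|\ge\frac15$ for every
$\zeta\in\Sph_d$.
\end{lemma}

\begin{proof}
With $v_j$ and $a_j$ as in Lemma~\ref{l:leak}, induction on $j$ gives
\[
 \og_\infty^j\delta_{2n}=v_j+\sum_{i<j}a_i\omega_{j-i}
 \qquad(0\le j\le n).
\]
Here we use that $n<p$, so that this vector has no $\omega_0$
component. By Lemma~\ref{l:leak}, the component of
$\og_\infty^n\delta_{2n}-\delta_{3n}$ in $\cO$ has norm at least
$\frac14$. Finally, $\og_\tau\to\og_\infty$ uniformly in $\zeta$ as
$\tau\to\infty$.
\end{proof}

Fix such a $\tau$. Call a linear map $\phi$ from a Hilbert space $\cE$
to $\cH$ a \emph{$J$-isometry} if
$[\phi v,\phi v']=\langle v,v'\rangle$ for all $v,v'\in\cE$. In that
case $\cH$ is the direct sum of $\phi\cE$ and its $J$-orthogonal
complement. For a unitary $Z$ on $\cE$, the operator
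\[
 Z_\phi=I+\phi(Z-I)\phi^*J
\]
satisfies $Z_\phi\phi=\phi Z$ and is the identity on that complement.
Thus $Z_\phi$ is $J$-unitary, and it depends continuously on $\phi$
and $Z$.

Define $\jmath:\cV\to\cH$ by
\[
 \jmath v=v+\tau\langle v,z\rangle\nu .
\]
This is a $J$-isometry, and its range is $J$-orthogonal to $\nu$ and
to $\cV'$. Since
$\langle\jmath v,z^\tau\rangle=\langle\jmath v,\omega_0\rangle=0$, we
have $F_\tau\jmath v=\jmath v$. Therefore
\begin{equation}\label{e:null}
 \og_\tau\jmath v=Tv+\tau\langle v,z\rangle\nu
  =\jmath Tv-\chi(v)\nu,
 \quad\text{where }\chi(v)=\tau\langle Tv-v,z\rangle .
\end{equation}
Let $\mu=\og_\tau^{-1}\nu$. Then $[\mu]=0$ and, by \eqref{e:null},
\[
 [\jmath v,\mu]=[\og_\tau\jmath v,\nu]=0,\qquad
 [\iota v,\mu]=[\iota v,\nu]=0 .
\]
It follows that, for $0<\theta<\pi/2$, the formula
\[
 \eta v=\iota Tv+(\cot\theta)\,\chi(v)\mu
\]
defines a $J$-isometry $\eta:\cV\to\cH$ whose range is $J$-orthogonal
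to $\jmath\cV$.

Let $R_\theta=Z_\phi$, where
$\phi=\begin{pmatrix}\jmath&\iota\end{pmatrix}:\cV\oplus\cV\to\cH$ and
$Z=\big(\begin{smallmatrix}\cos\theta&\sin\theta\\
-\sin\theta&\cos\theta\end{smallmatrix}\big)$. Thus
\begin{equation}\label{e:rot}
 R_\theta^{-1}\jmath v=(\cos\theta)\jmath v+(\sin\theta)\iota v .
\end{equation}
Since $p$ is odd, $S_1\delta_i=\delta_{2i}$ defines a unitary on
$\cV$. Put $S_2=T^nS_1T^{-n}$, and note that $S_iTS_i^{-1}=T^2$ for
$i=1,2$. Finally, define $J$-unitaries on $\cH$ by
\[
 \ot=T_\jmath,\qquad \ok=T_\jmath T_\eta,\qquad
 \og=R_\theta\,\og_\tau,\qquad \os_i=(S_i)_\jmath\quad(i=1,2).
\]

\begin{lemma}\label{l:relations}
Fix $0<\theta<\pi/2$.
\begin{enumerate}
\item[(i)] We have $\ot\jmath=\ok\jmath=\og\ok\og^{-1}\jmath=\jmath T$
and $\os_i\ok\os_i^{-1}\jmath=\jmath T^2$.
\item[(ii)] The operator $\ot$ commutes with $\ok$, $\og\ok\og^{-1}$
and $\os_i\ok\os_i^{-1}$.
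\item[(iii)] The operators $\ot,\ok,\og,\os_1,\os_2$ are continuous in
$\zeta$, and replacing $\zeta$ by $-\zeta$ conjugates each of them by
$\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ranges of $\jmath$ and $\eta$ are $J$-orthogonal, so
$\ok\jmath=\jmath T$ and $\ok\eta=\eta T$. The claim about $\os_i$
follows from $S_iTS_i^{-1}=T^2$. By \eqref{e:rot} and \eqref{e:null},
\begin{align*}
 \og^{-1}\jmath Tv
 &=\og_\tau^{-1}\big((\cos\theta)\jmath Tv+(\sin\theta)\iota Tv\big)\\
 &=(\cos\theta)\big(\jmath v+\chi(v)\mu\big)+(\sin\theta)\iota Tv
  =(\cos\theta)\jmath v+(\sin\theta)\eta v .
\end{align*}
Applying $\ok$ to the right side replaces $v$ by $Tv$. Hence
$\ok\og^{-1}\jmath T=\og^{-1}\jmath T^2$, which gives
$\og\ok\og^{-1}\jmath=\jmath T$.

(ii) By (i), each of these $J$-unitaries maps $\jmath\cV$ onto itself
and commutes with $\ot$ there. It therefore also preserves the
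$J$-orthogonal complement of $\jmath\cV$, on which $\ot$ is the
identity.

(iii) Continuity is clear from the formulas. Replacing $\zeta$ by
$-\zeta$ replaces $z$ by $-z$. This changes $\jmath$ to
$\Sigma\jmath$, $\chi$ to $-\chi$, and $z^\tau-\omega_0$ to
$-\Sigma(z^\tau-\omega_0)$. Since $\Sigma$ commutes with $U$ and
$\Sigma\nu=-\nu$, it changes $\og_\tau$ to $\Sigma\og_\tau\Sigma$ and
$\mu$ to $-\Sigma\mu$. As $\Sigma\iota=\iota$, it changes $\eta$ to
$\Sigma\eta$. To finish, observe that
$Z_{\Sigma\phi}=\Sigma Z_\phi\Sigma$ for every $J$-isometry $\phi$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{p:lower}
If $N\ge4$ and $0\le\ep\le\frac12\rho^{2N}$, then
$\len(A+\ep)\ge2^N/192$.
\end{proposition}

\begin{proof}
On $\cK=\cH\oplus\cH$ put
\[
 \bt=\ot\oplus\ot,\quad \bk=\ok\oplus\ok,\quad \bg=\og\oplus\og,\quad
 \bs=\os_1\oplus\os_2,\quad
 \bu=\begin{pmatrix}0&\og^{-n}\\ \og^n&0\end{pmatrix}.
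\]
Then $\bu$ commutes with $\bg$, and Lemma~\ref{l:relations}(ii) gives
the other hypotheses of Lemma~\ref{l:six}. For each $\theta$ we obtain
$J$-unitary representations $\pi_\zeta$ of $\gY_h$ on
$\cK^6=\cH^{12}$, a space of negative index $12$. By
Lemma~\ref{l:relations}(iii) and \eqref{e:pi}, they have the
continuity and symmetry required in Proposition~\ref{p:BU}, with
respect to the direct sum of twelve copies of $\Sigma$.

Let
\[
 \psi_0=\sum_{i=0}^{N-1}\rho^i\delta_{2^i},\qquad
 \psi=\psi_0\oplus T^n\psi_0\in\cK .
\]
The vector $\psi$ does not depend on $\zeta$ or $\theta$. It is fixed
by $\Sigma\oplus\Sigma$, and $[\psi]<2/(1-\rho^2)<\frac{32}{15}$. The
indices occurring in $\psi_0$ are $1,2,4,\dots,n,2n$. By
Lemma~\ref{l:flat}(i), the vectors $\psi_0$ and $T^n\psi_0$, and the
$\delta_i$ with $0\le i\le2n$, are orthogonal to $z$. Hence they are
fixed by $\jmath$. Since $2^N\equiv1\pmod p$, we have
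$(I-\rho S_1)\psi_0=(1-\rho^N)\delta_1$, and so
\[
 \xi=\bt^{-1}(I-\rho\bs)\psi=(1-\rho^N)(\delta_0\oplus\delta_n)
 \in\jmath\cV\oplus\jmath\cV .
\]

We evaluate \eqref{e:value}. The first three terms in parentheses
vanish by Lemma~\ref{l:relations}(i). The fourth vanishes because
$S_1\delta_0=\delta_0$ and $S_2\delta_n=\delta_n$. Thus
\[
 [\pi_\zeta(A)\psi,\psi]
 =2\lambda^2\big([(\bg-\bt)\xi]+[(\bu-I)\xi]\big)-[(I-\bu)\psi].
\]
The right side does not involve $\ok$, and it depends on $\theta$ only
through $\og=R_\theta\og_\tau$. As $\theta\to0$ with $\tau$ fixed,
$R_\theta^{\pm1}\to I$ uniformly in $\zeta$. So the right side
converges, uniformly in $\zeta$, to the same expression with
$\og_\tau$ in place of $\og$.

After this replacement, \eqref{e:shift} gives $\bg\xi=\bt\xi$ and
$\bu\xi=\xi$. It also gives
\[
 \og_\tau^n\psi_0-T^n\psi_0
 =\rho^{N-1}(\og_\tau^n\delta_{2n}-\delta_{3n}).
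\]
Call this vector $v$. Then $(I-\bu)\psi=\og_\tau^{-n}v\oplus(-v)$.
Since $v$ is orthogonal to $e_-$, we get $[(I-\bu)\psi]=2\|v\|^2$. By
Lemma~\ref{l:tau},
\[
 \lim_{\theta\to0}\,[\pi_\zeta(A)\psi,\psi]=-2\|v\|^2
 \le-\tfrac2{25}\rho^{2N-2}.
\]
On the other hand, $\rho^2<\frac1{16}$ gives
$\ep[\psi]<\frac1{15}\rho^{2N-2}$. As $\frac1{15}<\frac2{25}$, we can
fix $\theta>0$ so small that $[\pi_\zeta(A+\ep)\psi,\psi]<0$ for all
$\zeta\in\Sph_d$. Proposition~\ref{p:BU} now yields
$\len(A+\ep)\ge d/12=2^N/192$.
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

It remains to choose $N$ in Propositions~\ref{p:upper} and
\ref{p:lower} as a function of $\ep$, and to pass from $\gY_h$ to
$\widehat\gW\times\gY$.

\subsection{Proof of Theorem~\ref{t:main}}
Let $A$ and $\Omega$ be as in Section~\ref{s:poly}. By
Proposition~\ref{p:upper}, $A$ is psd. Recall that
$\rho^{-2\alpha}=2$.

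For the upper bound, let $0<\ep\le1$ and let $N$ be the least integer
with $8\rho^{2N}\le\ep$. Then $N\ge1$ and $8\rho^{2N-2}>\ep$, so
$2^N<2(8/\ep)^\alpha<3.4\,\ep^{-\alpha}$. Proposition~\ref{p:upper}
gives $\len(A+\ep)\le680L^2\ep^{-\alpha}$.

We prove the lower bound for all $\ep>0$. If $\ep>\frac12\rho^8$, then
$\ep^{-\alpha}<20$, while $\len(A+\ep)\ge1$ because $A+\ep\ne0$.
Otherwise let $N\ge4$ be the largest integer with
$\ep\le\frac12\rho^{2N}$. Then $2^{N+1}>(2\ep)^{-\alpha}$, and
Proposition~\ref{p:lower} gives
\[
 \len(A+\ep)\ge\frac{(2\ep)^{-\alpha}}{384}
 \ge\frac{\ep^{-\alpha}}{500}.
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{c:KLM}}
Let $h\ge5$ be the length of an induced cycle. Sending
$y_1,\dots,y_h$ to its vertices defines a homomorphism
$\gY_h\to\widehat\gW\times\gY$. Because the cycle is induced, this
homomorphism has a left inverse, which sends $\widehat\gW$ and all the
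other vertices to $1$. By Lemma~\ref{l:change}(i), we may regard the
polynomial $A$ of Theorem~\ref{t:main} as a psd polynomial on
$\widehat\gW\times\gY$ without changing any of the lengths
$\len(A+\ep)$. Choose $M$ so that $\Omega\subset\gY_{\le M}$.

By \eqref{e:main}, $A\ne0$. Since the canonical trace on the reduced
group $C^*$-algebra is faithful, the constant coefficient $a$ of $A$
is positive. Put
\[
 A_\ep=\frac{1-\ep}{a}A+\ep
  =\frac{1-\ep}{a}\Big(A+\frac{a\ep}{1-\ep}\Big).
\]
Then $A_\ep\succeq\ep$ and $A_\ep$ has constant coefficient $1$. For
$\ep\le\frac12$, the lower bound proved above gives
$K'\ge\len(A_\ep)\ge(2a\ep)^{-\alpha}/500$.\qed

\section{Examples}\label{s:examples}

We write out one instance of Theorem~\ref{t:main}, record the cases
mentioned in the introduction in which $K'$ is bounded, and carry the
lower bound over to two other classes of groups.

\begin{example}\label{ex:explicit}
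Take $h=5$ and $\alpha=\frac16$, so that $\rho=\frac18$ and
$\lambda=26$. Then
$q=y_3^{-1}\big(1-\frac18y_4^{-1}y_2y_4y_5^{-1}\big)$, and $\cF$
consists of
\begin{gather*}
 y_3-y_4^2,\qquad y_3-y_2y_4^2y_2^{-1},\qquad
 y_3^2-y_4^{-1}y_2y_4^2y_2^{-1}y_4,\\
 y_2y_5-y_3,\qquad y_4^{-1}y_2y_4y_5^{-1}-1,\qquad y_1-1 .
\end{gather*}
The polynomial $A=1352\sum_{f\in\cF}|fq|^2-|1-y_1|^2$ is psd and has
rational coefficients, and $\len(A+\ep)$ has exact order $\ep^{-1/6}$.
\end{example}

\begin{example}\label{ex:bounded}
If $\gY$ is finite or $\gY=\ZZ$, then one can take
$K'=K|\gW_{\le w}|$ in \eqref{e:KLM}. Indeed, write
$B=\sum_{v\le w}B_vv$, where the $B_v$ are matrices over $\CC[\gY]$.
The block matrix $(B_v^*B_{v'})_{v,v'}$ has size $K|\gW_{\le w}|$ and
equals $C^*C$ for a square matrix $C$ over $\CC[\gY]$. For finite
$\gY$, take the positive square root. For $\gY=\ZZ$, use the matrix
Fej\'er--Riesz theorem \cite{Ro68}. If $C_v$ are the block columns of
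$C$, then $\sum_vC_vv$ is a factor of the required size.

In particular, take $\gY=\ZZ$ and let $\gW$ be the free semigroup on
one letter. Then strictly positive polynomials of a given degree on
$\ZZ^2$ have bounded length. Their factors do not have bounded degree
in general. If they did, compactness would extend the bound to
nonnegative polynomials, contrary to \cite[Corollary~5.5]{Sc05}.
\end{example}

\begin{example}
Davis and Januszkiewicz \cite{DJ00} proved that a right-angled Artin
group with $h$ generators is a subgroup of finite index in a
right-angled Coxeter group with $2h$ generators. Apply this to
$\gY_5$, and use both parts of Lemma~\ref{l:change}. We obtain a group
$G$ generated by ten involutions, subject only to commutation
relations, on which the polynomial $A$ of Theorem~\ref{t:main} is psd
and $\len_G(A+\ep)$ has exact order $\ep^{-\alpha}$. So every exponent
$0<\alpha<\frac14$ occurs for a polynomial inequality in ten
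$\pm1$-valued observables, some pairs of which are compatible.
\end{example}

\begin{example}
Every finitely presented group is the quotient of a word hyperbolic
group by a normal subgroup with property (T) \cite{OW07,BO08}. Write
$\gY_5=G/H$ in this way, and lift the polynomial $A$ of
Theorem~\ref{t:main} to a self-adjoint $\tilde A\in\RR[G]$. Property
(T) provides a finite set $E\subset H$ and $c>0$ such that
$\Delta_H=\sum_{\gamma\in E}|1-\gamma|^2$ is at least $c$ in every
unitary representation of $H$ without nonzero invariant vectors. Put
\[
 A'=\tilde A+c^{-1}\|\tilde A\|_{\ell^1}\,\Delta_H .
\]
Since $H$ is normal, the $H$-invariant vectors reduce every unitary
representation of $G$. On these vectors $A'$ acts as $A$ does in a
representation of $\gY_5$. On their orthogonal complement the second
term of $A'$ dominates the first. Thus $A'$ is psd. Its image in
$\CC[\gY_5]$ is $A$, so Lemma~\ref{l:change}(i) gives
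$\len_G(A'+\ep)\ge\ep^{-\alpha}/500$ on the hyperbolic group $G$.
\end{example}

\end{document}
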